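# Active Hebbian learning in the binary perceptron: the threshold π ln 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teacher–student problem for the binary perceptron, $N$ hidden weights $\pm1$ are inferred from labeled Ising patterns. We call the student Hebbian if each synapse sees only its own input and the teacher's label. With random patterns the clipped Hebb rule needs $\pi N\ln N$ labels for error-free inference. Here we ask how far pattern design can lower this number. We consider soft designs, which draw random patterns under a weak quadratic penalty, such as approximate orthogonality to the student's mean weights. In this class the answer is $\pi N\ln 2\approx2.18N$ to leading order. No soft design delivers more than $1/\pi+o(1)$ nats per label to Hebbian synapses, even if the designer knows the teacher, and a variant of Zhou's Bayesian student attains this rate. For this student we prove a sharp transition to error-free inference, for every orthogonality tolerance $b\ge\sqrt N/\ln N$ and every strength $\tau\le N$ of Gaussian noise in the teacher's field. At the smallest tolerance the transition occurs at $\pi(N\ln2+\tau^2\ln N)$ patterns, which is within a constant factor of the best possible strategy of any kind.

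## I. Introduction

The binary perceptron is a standard model of learning with discrete synapses. A teacher holds a weight vector $T\in\{-1,1\}^N$, with $N$ odd, and labels a pattern $\xi\in\{-1,1\}^N$ by

$$\sigma=\zeta\,\operatorname{sign}(T\cdot\xi+\tau z).\tag{1}$$

Here $z$ is a standard Gaussian variable and $\zeta$ is a random sign of fixed mean $\rho\in(0,1]$. Both are drawn independently for each pattern. The noiseless teacher has $\tau=0$ and $\rho=1$. The student must recover every weight from $P=\alpha N$ labeled patterns.

In the passive mode the patterns are independent and uniform. The simplest student then estimates $T_i$ by the sign of $\sum_\mu\sigma^\mu\xi_i^\mu$. Without noise, this clipped Hebb rule becomes error-free at $P\approx\pi N\ln N$ [1,2]. More generally, we call a student *Hebbian* if its estimate of $T_i$ is an arbitrary function of the local record

$$Y_i=(\xi_i^\mu,\sigma^\mu)_{\mu\le P}.$$

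In the active mode the student chooses the patterns. Kinzel and Ruján [3] proposed taking them orthogonal to the current weights. For continuous weights and an optimized Hebbian step, statistical mechanics predicts a generalization error proportional to $e^{-\alpha/\pi}$ [4,5]. Rigorous bounds of order $N\ln(1/\text{error})$ are known for a related rule [6], and pool-based and online selection have been studied more recently [7,8]. These works concern the generalization error rather than exact recovery.

Zhou [9] studied error-free active learning of a noiseless binary teacher. He gave a deductive method that uses about $N+\log_2N$ patterns. He also simulated a Bayesian student whose patterns are orthogonal to its mean weights, and conjectured a transition at $\alpha\approx2.23$. He suggested ergodicity breaking in the version space as a possible source of the gap between the two methods.

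When Zhou's orthogonality constraint holds, his update uses the new example only through the Hebbian product $\sigma\xi_i$. This raises a question that, to our knowledge, has not been asked. How much of each label can pattern design deliver to Hebbian synapses?

We answer this question for soft designs, which are defined in Section IV. In Section II we introduce a version of Zhou's student with a finite orthogonality tolerance. In Section III we prove that it has a sharp transition, located at $\alpha=\pi\ln2$ for a noiseless teacher and a suitable tolerance. In Section IV we prove that no Hebbian student does better under any soft design. Design thus replaces $\ln N$ by $\ln2$ in the passive formula. In Section V we compare this student with unrestricted strategies in the presence of noise.

Several ingredients are borrowed. The constant $1/\pi$ already appears in Refs. [4,5]. Mean-field online learning with passive data has been described by a scalar Gaussian channel [10,11], and the limiting dynamics of our mean weights is Eldan's stochastic localization [12]. Our task is to control the finite system until the last wrong weight disappears, and to prove a matching bound on Hebbian rules.

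## II. Designing with a finite tolerance

Write $L=\ln N$. Throughout, $N$ is large and $C$ denotes constants independent of $N$. The notation $\tilde O$ hides a fixed power of $L$, and "with high probability" means with probability tending to one.

We first recall the scalar channel. Let $G_\gamma=\gamma+\sqrt\gamma\,z$, whose density is

$$(2\pi\gamma)^{-1/2}\exp\!\big(x-\gamma/2-x^2/(2\gamma)\big).\tag{2}$$

This is $e^x$ times an even function, so $\mathbb E f(G_\gamma)=\mathbb E[f(G_\gamma)\tanh G_\gamma]$ for odd $f$. Taking $f=\tanh$ and $f=\sinh$ gives

$$v(\gamma)\equiv\mathbb E(1-\tanh G_\gamma)=\mathbb E\operatorname{sech}^2G_\gamma\le\mathbb E\operatorname{sech}G_\gamma=\mathbb Ee^{-G_\gamma}=e^{-\gamma/2}.\tag{3}$$

A spin in a field $x$ has entropy $H(x)=\ln(2\cosh x)-x\tanh x$. Put $s(\gamma)=\mathbb EH(G_\gamma)$. Then $s'=\mathbb E(H'+H''/2)$, and the choice $f=x\operatorname{sech}^2x$ gives the relation of Guo, Shamai and Verdú [13]:

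$$s'(\gamma)=-v(\gamma)/2,\qquad s(0)=\ln2,\qquad s(\infty)=0.\tag{4}$$

Our student stores mean weights $m_i=\tanh h_i$, initially zero, and estimates $\hat T_i=\operatorname{sign}m_i$. It knows $\rho$ and $\tau$, and it chooses a tolerance $b$. In Sections II and III and in the appendices we assume

$$0\le\tau\le N,\qquad b\ge\sqrt N/L.\tag{5}$$

All estimates are uniform in this range. The next pattern is drawn from

$$\mathcal P(\xi)=\frac{2^{-N}}{Z}\exp\Big(-\frac{(m\cdot\xi)^2}{2b^2}\Big),\tag{6}$$

and the mean weights are updated by

$$m_i\leftarrow m_i+(1-m_i^2)\big[R\,\sigma\xi_i-R^2(1-\hat c)\,m_i\big],\tag{7}$$

where

$$\hat c=\frac{\hat q}{\hat q+b^2},\qquad \hat U=N-\hat c\hat q,\qquad R=\rho\sqrt{\frac{2}{\pi(\hat U+\tau^2)}}.\tag{8}$$

A label $P$ denotes the value of a quantity after $P$ patterns. We define the clock $\gamma_P=\sum_{\mu=0}^{P-1}R_\mu^2$ and put $\bar q_P=N[1-v(\gamma_P)]$.

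We treat two choices of $\hat q$ together. The *self-tuned* student uses $\hat q=q\equiv|m|^2$. The *scheduled* student uses $\hat q=\bar q$. All its coefficients are fixed in advance, so it is Hebbian in the strict sense of Section I.

For a noiseless teacher, the formal limit $b\to0$ of the self-tuned rule is Zhou's update on exactly orthogonal patterns, without his cutoff. In the opposite limit $b\to\infty$ the patterns are uniform and $h_i\leftarrow h_i+R\sigma\xi_i+O(R^3)$, which is Hebb's rule.

The algorithm is unchanged when $\xi_i$ and $m_i$ are both multiplied by $T_i$. In the proofs we may therefore take $T=(1,\dots,1)$. Define

$$p=T\cdot m,\qquad c=\frac{p}{q+b^2},\qquad U=N-cp,\qquad B=\frac{Nb^2}{N+b^2}.$$

Since $p^2\le Nq$, we have

$$\frac{N}{L^2+1}\le B\le U,\hat U\le N,\qquad |c|\le\frac L2,\qquad \frac1{CN}\le R\le\frac{CL}{\sqrt N}.\tag{9}$$

In particular, Eq. (7) keeps $m_i$ inside $(-1,1)$. The next lemma gives the mean Hebbian signal and is proved in Appendix A.

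**Lemma 1.** *Let $\eta=\sigma\xi$ and $a=\mathbb E[\eta\mid m]$. Uniformly in $m\in[-1,1]^N$, we have $Z\ge1/(2L)$ and*

$$a_i=\rho\sqrt{\frac2{\pi(U+\tau^2)}}\,\big[1-cm_i+\tilde O(N^{-1/2})\big].\tag{10}$$

*Moreover, $\mathbb E[e^{w\cdot(\eta-a)}\mid m]\le e^{CL|w|^2}$ for all $w\in\mathbb R^N$.*

The bound on $Z$ shows that Eq. (6) can be sampled exactly by rejection, with at most $2\ln N$ uniform candidates per pattern on average. No annealing is needed.

## III. Transition to error-free inference

The constant is easy to anticipate. Suppose that the fields $h_i$ are distributed like $G_\gamma$, and neglect the noise and the tolerance. Each pattern advances the clock by $R^2\approx2/(\pi Nv)$. By Eq. (4), the entropy $Ns$ then falls by $1/\pi$, whatever the value of $\gamma$. It is exhausted after $\pi N\ln2$ patterns.

To state the precise result, put

$$\nu=\tau^2+B,\qquad P_c=\frac{\pi}{\rho^2}\big(N\ln2+\nu\ln N\big),\qquad\alpha_c=\frac{\pi\ln2}{\rho^2}.\tag{11}$$

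**Theorem 1.** *Assume Eq. (5). The following hold for both students and for every teacher.*

*(a) Fix $0<\delta<1/2$. With high probability, $\hat T^P=T$ for all $P\ge(1+\delta)P_c$, and $\hat T^P\ne T$ for all $P$ with $\delta P_c\le P\le(1-\delta)P_c$.*

*(b) Let $\nu=o(N)$ and $P=\lfloor\alpha N\rfloor$, with $0<\alpha<\alpha_c$ fixed. The empirical distribution of the numbers $T_ih_i$ converges weakly, in probability, to the law of $G_\gamma$, where*

$$s(\gamma)=\ln2-\rho^2\alpha/\pi.\tag{12}$$

*In particular, the fraction of wrong weights tends to $\Pr(z>\sqrt\gamma)$.*

The proof compares $h_i$ with auxiliary fields that have the same noise and exactly unit drift:

$$X_i^0=0,\qquad X_i\leftarrow X_i+R(\eta_i-a_i)+R^2.$$

Call a function $F$ *admissible* if $|F^{(k)}(x)|\le C\min(1,e^{-x})$ for $0\le k\le4$, with these derivatives continuous. Put $K_P=Ne^{-\gamma_P/2}$. The next two lemmas are proved in Appendices B and C.

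**Lemma 2.** *Fix an admissible $F$. With high probability,*

$$\sum_ie^{-X_i^P}\le LK_P\quad\text{for all }P,\tag{13}$$

$$\sum_iF(X_i^P)=N\,\mathbb EF(G_{\gamma_P})+\tilde O(\sqrt{K_P})\quad\text{for all }P\text{ with }\gamma_P\le2L.\tag{14}$$

*The expectation in Eq. (14) is over the Gaussian variable only.*

**Lemma 3.** *With high probability, $\sum_{P\ge0}R_P^2|\hat q_P-\bar q_P|=o(N)$ and*

$$\max_i|h_i^P-X_i^P|\le L^{-2}+N^{-1/3}\gamma_P\quad\text{for all }P.\tag{15}$$

*Proof of Theorem 1.* We first convert the clock into a number of patterns. As a function of $\hat q$, the quantity $\hat U$ is 1-Lipschitz. At $\hat q=\bar q$ it equals

$$Nv+\frac{\bar q\,b^2}{\bar q+b^2},$$

and the last term lies between $(1-v)B$ and $B$.

Now sum the identity $R^2(\hat U+\tau^2)=2\rho^2/\pi$ over the first $P$ steps. Since $|v'|\le Ce^{-\gamma/2}$, the sum $\sum R_\mu^2v(\gamma_\mu)$ differs from $\int_0^{\gamma_P}v$ by $O(\max R^2)$. Equation (4) and Lemma 3 give, uniformly in $P$,

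$$\frac{\rho^2P}{\pi}=N\big[\ln2-s(\gamma_P)\big]+\frac{\nu\gamma_P}{2}+O(\nu)+o(N).\tag{16}$$

The two error terms are $o(P_c)$.

If $P\ge(1+\delta)P_c$, Eq. (16) and $s\ge0$ imply $\gamma_P\ge(2+\delta)L$. By Eqs. (13) and (15),

$$\sum_ie^{-h_i}\le LN\exp\!\big[L^{-2}-(\tfrac12-N^{-1/3})\gamma_P\big]<1.$$

Every $h_i$ is therefore positive.

If $\delta P_c\le P\le(1-\delta)P_c$, Eq. (16) implies $\delta\le\gamma_P\le(2-\delta)L$. The first inequality uses $\ln2-s(\gamma)\le\gamma/2$, and the second uses $s(\infty)=0$. Hence $K_P\ge N^{\delta/2}$.

Choose a smooth nonzero $F\ge0$ supported in $[-2,-1]$. By Eq. (2), the main term of Eq. (14) is at least $K_P/(C\sqrt L)$, which exceeds the error term. So some $X_i$ is at most $-1$, and Eq. (15) gives $h_i<0$. This proves (a).

Under the assumptions of (b), Eq. (16) shows that $s(\gamma_P)$ stays away from zero, so $\gamma_P$ is bounded. Then $\nu\gamma_P=o(N)$, and $\gamma_P$ converges to the solution of Eq. (12). Apply Eqs. (14) and (15) to smooth compactly supported functions $F$. ∎

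Equation (11) also shows how little accuracy the design needs. The overlap $m\cdot\xi$ of a uniform pattern is typically at most of order $\sqrt N$. A tolerance $b\ll\sqrt{N/\ln N}$ in the range (5) already has no leading-order cost.

## IV. The information budget of Hebbian synapses

We now let the design and the synaptic rule both vary. At each step the designer chooses a positive semidefinite matrix $Q$ and draws the pattern from

$$\mathcal P_Q(\xi)=\frac{2^{-N}}{Z_Q}\exp\!\big(-\tfrac12\xi^{\mathsf T}Q\xi\big).$$

The matrix may depend on the whole history and even on $T$. We call the design *soft* if there is a sequence $\lambda_N\to0$ such that, at every step,

$$\max_iQ_{ii}\;\ln(N/Z_Q)\le\lambda_N.\tag{17}$$

There are two basic examples.

The first is orthogonality to any vector $w\in[-1,1]^N$ with tolerance $b\gg\sqrt{\ln N}$, that is, $Q=ww^{\mathsf T}/b^2$. This includes our design (6). To check Eq. (17), flip the entries of a uniform pattern one by one, as in Refs. [9,14]. The overlap with $w$ changes sign in steps of size at most 2, so one of the $N+1$ patterns visited has $|w\cdot\xi|\le1$. Each of these patterns is uniformly distributed, and hence $Z_Q\ge e^{-1/2}/(N+1)$.

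The second is any $Q$, of any rank, with $\max_iQ_{ii}=o(N^{-1/2})$. Here Jensen's inequality gives $Z_Q\ge e^{-\operatorname{tr}Q/2}$.

**Theorem 2.** *Let $T$ be uniform and let $\tau\ge0$. Under any soft design, the mutual informations satisfy*

$$\sum_{i=1}^NI(T_i;Y_i)\le\Big(\frac{\rho^2}{\pi}+o(1)\Big)P.\tag{18}$$

*If $d$ is the mean fraction of wrong weights of a Hebbian student and $H_2$ is the binary entropy in nats, then*

$$\ln2-H_2(d)\le\big(\rho^2/\pi+o(1)\big)P/N.$$

*Proof.* Condition on $T$, the past and $Q$, and change signs so that $T=(1,\dots,1)$. Put $a=\mathbb E[\sigma\xi]$ and $r(n)=\mathbb E[\sigma\mid T\cdot\xi=n]$. The function $r$ is odd and nondecreasing, with $|r|\le\rho$. We shall show that, uniformly under Eq. (17),

$$\max_i|a_i|=o(1),\qquad |a|^2\le2\rho^2/\pi+o(1).\tag{19}$$

For uniform patterns, the second bound is an instance of the $2/\pi$ theorem for Boolean functions [15].

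*A Gaussian representation.* Write $Z=Z_Q$ and let $\theta$ be a centered Gaussian vector with covariance $Q$. Since $e^{-\xi^{\mathsf T}Q\xi/2}=\mathbb E_\theta e^{\mathrm i\theta\cdot\xi}$, the characteristic function of the pattern is

$$\phi(u)=Z^{-1}\,\mathbb E_\theta\prod_j\cos(\theta_j+u_j).\tag{20}$$

Set $\theta_*=\max(\lambda_N,1/N)^{1/4}$, and call $\theta$ *good* if $\max_j|\theta_j|\le\theta_*$. By Eq. (17),

$$\Pr(\theta\text{ is not good})\le2N(Z/N)^{\theta_*^2/(2\lambda_N)}\le(Z/N)^2.\tag{21}$$

Taking $u=0$ in Eq. (20) now gives $Z\ge\frac12\cos^N\theta_*$.

*Each signal is small.* For $3\theta_*\le|t|\le\pi/2$, Eqs. (20) and (21) give

$$|\phi(tT)|\le2(\cos2\theta_*/\cos\theta_*)^N+N^{-2}=o(1).$$

Fourier inversion on the odd integers therefore yields

$$\max_n\Pr(T\cdot\xi=n)\le\frac1\pi\int_{-\pi/2}^{\pi/2}|\phi(tT)|\,dt=o(1).$$

Next, differentiate the Gaussian characteristic function twice with respect to $\xi_i$ and average over uniform patterns. This gives

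$$Z\,\mathbb E\big[Q_{ii}-(Q\xi)_i^2\big]=\mathbb E_\theta\Big[\theta_i^2\prod_j\cos\theta_j\Big]\ge-\sqrt3\,Q_{ii}Z/N.$$

The inequality uses positivity for good $\theta$, and the Cauchy–Schwarz inequality with Eq. (21) for the rest. Thus $\mathbb E(Q\xi)_i^2\le2Q_{ii}=o(1)$.

Let $S=\sum_{j\ne i}\xi_j$ and $\beta_i=(Q\xi)_i-Q_{ii}\xi_i$. Given the other entries, $\xi_i$ has mean $-\tanh\beta_i$. Also,

$$\xi_i\,r(S+\xi_i)=\xi_i\,\frac{r(S+1)+r(S-1)}2+\frac{r(S+1)-r(S-1)}2.$$

The last fraction is nonnegative, and its sum over all even $S$ is at most one. Hence

$$|a_i|\le\mathbb E|\beta_i|+\max_n\Pr(S=n)\le\mathbb E|\beta_i|+2\max_n\Pr(T\cdot\xi=n)=o(1).$$

*The total signal is bounded.* We may assume $|a|\ge\rho/2$. The unit vector $u=a/|a|$ then has $\max_j|u_j|=o(1)$, and

$$|a|=\mathbb E[r(T\cdot\xi)\,u\cdot\xi]\le\rho\,\mathbb E|u\cdot\xi|=\frac{2\rho}\pi\int_0^\infty\frac{1-\phi(tu)}{t^2}\,dt.\tag{22}$$

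Fix $t_0$ and let $0\le t\le t_0$. For good $\theta$, the inequality of arithmetic and geometric means gives

$$\frac12\sum_\pm\prod_j\cos(\theta_j\pm tu_j)\ge\prod_j\sqrt{\cos^2\theta_j-\sin^2tu_j}\ge e^{-(1+o(1))t^2/2}\prod_j\cos\theta_j.$$

The law of $\theta$ is symmetric, so Eqs. (20) and (21) imply

$$\phi(tu)\ge e^{-(1+o(1))t^2/2}-2N^{-2}.$$

Use this bound in Eq. (22) for $N^{-3/2}\le t\le t_0$. Below this range use $1-\phi\le Nt^2/2$, and above it use $1-\phi\le2$. We obtain $|a|\le\rho\sqrt{2/\pi}+o(1)+2/t_0$. Since $t_0$ is arbitrary, Eq. (19) follows.

*From signal to information.* The law of $(\xi,\sigma)$ is invariant under a global change of sign. So the conditional law of $(\xi_i,\sigma)$ is $(1+a_i\xi_i\sigma)/4$, and its entropy is $\ln4-(1+o(1))a_i^2/2$.

The entropy of $Y_i$ is at most $P\ln4$. Its entropy given $T_i$ is at least the sum of the expected conditional entropies just computed, because further conditioning lowers entropy. Therefore

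$$I(T_i;Y_i)\le\big(\tfrac12+o(1)\big)\sum_{\mu\le P}\mathbb E(a_i^\mu)^2.$$

Summing over $i$ and using Eq. (19) proves Eq. (18). The last assertion follows from Fano's inequality and the concavity of $H_2$. ∎

The scheduled student with $b=\sqrt N/\ln N$ is Hebbian and uses a soft design. Theorems 1 and 2 together answer our question.

**Corollary.** *Let $\tau^2=o(N/\ln N)$. Among Hebbian students with soft designs, the infimum of the densities $\alpha$ that allow error-free inference with high probability is exactly $\pi\ln2/\rho^2$.*

Under the same assumption, this student also attains Eq. (18) at every $0<\alpha<\alpha_c$. Indeed, by Theorem 1(b) and symmetry among the synapses, $(T_i,h_i)$ converges in law to $(T_i,T_iG_\gamma)$. The limiting pair has mutual information $\ln2-s(\gamma)=\rho^2\alpha/\pi$, and mutual information is lower semicontinuous under weak convergence.

## V. Comparison with unrestricted strategies

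Some restriction on the design is necessary in Theorem 2. For a noiseless teacher, Zhou's binary search finds a pattern $\xi^*$ with $T\cdot\xi^*=1$. Flipping its $i$-th entry gives the label $-T_i\xi_i^*$. The Hebbian sum $\sum\sigma\xi$ over these $N$ flipped patterns equals $2T-\xi^*$, whose sign is $T$. So a rigid design lets a Hebbian student finish with $N+O(\ln N)$ labels.

That method relies on telling overlap $+1$ from overlap $-1$ with one answer. When the field is noisy, a standard information argument limits every strategy.

**Proposition.** *Suppose that an arbitrary adaptive strategy recovers a uniform teacher from $P$ patterns with probability $p_s$. Then*

$$P\ge N+\log_2p_s,\qquad P\ge\tfrac12\tau^2(p_s\ln N-\ln2).$$

*Proof.* Once its internal randomness is fixed, the strategy has at most $2^P$ outputs. This gives the first bound.

For the second, let $\tau>0$ and choose $T$ and an index $i$ uniformly. Compare the experiment in which $T$ answers with the one in which $T$ answers after its $i$-th weight is reversed. Each answer is obtained from a Gaussian variable of variance $\tau^2$ whose mean differs by 2 between the experiments. By the chain rule, their relative entropy is at most $2P/\tau^2$.

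The event $\hat T=T$ has probability $p_s$ in the first experiment. It has probability at most $1/N$ in the second, because $i$ is uniform given the answering vector and the transcript. The relative entropy is therefore at least $p_s\ln N-\ln2$. ∎

For fixed $\rho$ and every $\tau\le N$, the optimal number of patterns is thus of order $N+\tau^2\ln N$. The students of Section II attain this order with $b=\sqrt N/\ln N$. In particular, they need only $O(N)$ patterns whenever any strategy does.

## VI. Discussion

A noiseless label can carry $\ln2$ nats. We have shown that under a soft design the Hebbian synapses together receive at most $1/\pi$ nats of it, asymptotically, and that this rate can be sustained up to error-free inference. The bound holds even for a designer who knows the teacher. Within this class, therefore, no better description of the version space, including one that accounts for ergodicity breaking, can lower the threshold.

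The value $\pi\ln2=2.177\ldots$ is close to the value 2.23 estimated in Ref. [9], but our theorems do not cover those simulations literally. They enforce orthogonality almost exactly and use a fixed cutoff on $1-m_i^2$. Our student instead uses a finite tolerance and accounts for it in Eqs. (7) and (8). The value 1.9 reported there with additional orthogonality to earlier patterns does not conflict with Theorem 2, since that penalty violates Eq. (17).

We have not determined the threshold for such strong penalties. Nor does Theorem 2 cover synapses that also read a global signal, such as the overlap $m\cdot\xi$. It would be interesting to know whether $\pi\ln2$ remains the limit, under soft designs, for every student that cannot store its past patterns.

## Appendix A: Derivation of Eq. (10)

Let $\mathbb E_0$ denote the uniform average over patterns, and put $g(\xi)=e^{-(m\cdot\xi)^2/(2b^2)}$. Then $g(\xi)=\mathbb E_ye^{\mathrm iy\,m\cdot\xi}$, where $y$ is a centered Gaussian variable of variance $b^{-2}$. For odd $n$, and with $\theta_j=t+ym_j$,

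$$A_i(n)\equiv\mathbb E_0\big[\xi_i\,g\,1_{\{T\cdot\xi=n\}}\big]=\frac1\pi\,\mathbb E_y\int_{-\pi/2}^{\pi/2}e^{-\mathrm int}\,\mathrm i\sin\theta_i\prod_{j\ne i}\cos\theta_j\,dt.$$

Call a quantity negligible if it is smaller than every power of $1/N$. The region $|y|>L^2/\sqrt N$ is negligible by Eq. (5). For smaller $|y|$ and $|t|>2L^2/\sqrt N$, we have $|t|/2\le|\theta_j|\le3\pi/4$. There $|\cos\theta_j|\le e^{-t^2/8}$, so this region is negligible too.

In the remaining region every $\theta_j$ is $\tilde O(N^{-1/2})$, and

$$\sin\theta_i\prod_{j\ne i}\cos\theta_j=\theta_ie^{-|\theta|^2/2}\big[1+\tilde O(N^{-1})\big].$$

Dropping the bracket changes $A_i(n)$ by $\tilde O(N^{-2})$. We may then extend both integrations to the real line at negligible cost.

The function $\mathrm i\theta_ie^{-|\theta|^2/2}$ equals $\mathbb E[x_ie^{\mathrm i\theta\cdot x}]$ for a standard Gaussian vector $x$. Weighting $x$ by $g(x)$ gives a Gaussian measure of mass $Z_0=(1+q/b^2)^{-1/2}$ and covariance $I-mm^{\mathsf T}/(q+b^2)$. Under the normalized measure, $T\cdot x$ has variance $U$ and covariance $1-cm_i$ with $x_i$. Writing $\varphi_U$ for the centered Gaussian density of variance $U$, Fourier inversion gives

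$$A_i(n)=2Z_0(1-cm_i)\,\frac nU\,\varphi_U(n)+\tilde O(N^{-2}).$$

The same expansion gives $Z=\mathbb E_y\prod_j\cos(ym_j)=Z_0+\tilde O(N^{-1})\ge1/(2L)$.

Now $Za_i=\sum_{n\text{ odd}}r(n)A_i(n)$, where $r(n)=\rho\,\mathbb E\operatorname{sign}(n+\tau z)$. The range $|n|>L\sqrt N$ is negligible by Hoeffding's inequality. In the rest,

$$|r(n)|\le\min(1,|n|/\tau)\le r_*\equiv2L\sqrt{N/(N+\tau^2)}.$$

The errors in $A_i(n)$ therefore add up to $\tilde O(N^{-3/2})r_*$.

The function $n\varphi_U(n)/U$ has supremum and total variation $O(1/U)$, and $r$ is monotone. So replacing twice the sum over odd $n$ by an integral costs $\tilde O(N^{-1})r_*$. The integral is

$$\int r(n)\,\frac nU\,\varphi_U(n)\,dn=\rho\sqrt{\frac2{\pi(U+\tau^2)}}.$$

Together with Eq. (9), this proves Eq. (10).

Finally, Hoeffding's inequality and $g\le1$ give

$$\Pr(|w\cdot\eta|>t|w|)\le\min\big(1,4Le^{-t^2/2}\big)\le2e^{-t^2/(CL)}.$$

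The stated moment bound is the standard consequence of this sub-Gaussian tail after centering [16, Sections 2.5 and 2.6]. ∎

## Appendix B: Derivation of Eqs. (13) and (14)

By Hoeffding's lemma, $\mathbb E[e^{-R(\eta_i-a_i)}\mid\text{past}]\le e^{R^2/2}$. Hence $e^{\gamma_P/2}\sum_ie^{-X_i^P}$ is a nonnegative supermartingale that starts at $N$. By the maximal inequality, Eq. (13) fails with probability at most $1/L$.

Fix $\Gamma\in[0,2L+1]$, put $K=Ne^{-\Gamma/2}$, and define

$$u(\gamma,x)=\mathbb EF(x+G_{\Gamma-\gamma}),\qquad0\le\gamma\le\Gamma.$$

Then $u_\gamma+u_x+u_{xx}/2=0$, and for $k\le4$,

$$|\partial_x^ku|\le C\min\big(1,e^{-x-(\Gamma-\gamma)/2}\big).$$

Stop the process when Eq. (13) first fails, or when the next step would take the clock beyond $\Gamma$. This is a stopping time, because $R_P$ is known after $P$ steps.

We have $\eta_i^2=1$, while $R$ and $a_i$ are $\tilde O(N^{-1/2})$. So the squared increment of $X_i$ is $R^2[1+\tilde O(N^{-1/2})]$. By Taylor's formula, one step changes $u(\gamma,X_i)$ by

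$$R(\eta_i-a_i)\,u_x(\gamma,X_i)+\tilde O(N^{-1/2})\,R^2e^{-X_i-(\Gamma-\gamma)/2}.$$

By Eq. (13), the error terms sum over all synapses and steps to $\tilde O(K/\sqrt N)$, which is $\tilde O(\sqrt K)$.

The first terms form a martingale with increments $w\cdot(\eta-a)$, where $w_i=Ru_x(\gamma,X_i)$. Since $u_x^2\le C|u_x|$, Eq. (13) gives $|w|^2\le CR^2LK$. The sum of $|w|^2$ over all steps is thus at most $CL^2K$. By Lemma 1 and the exponential Markov inequality, the stopped martingale exceeds $L^3\sqrt K$ in absolute value with probability at most $2e^{-L^3/C}$.

Take a union bound over all $\Gamma\in[0,2L+1]$ that are multiples of $N^{-3}$. Given $P$ with $\gamma_P\le2L$, choose the first such $\Gamma\ge\gamma_P$. By Eq. (9), $\Gamma<\gamma_{P+1}$, so on the event (13) the process stops at $P$. Replacing $\Gamma$ by $\gamma_P$ costs $O(N^{-2})$, while $K_P\ge1$. This proves Eq. (14). ∎

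## Appendix C: Derivation of Eq. (15)

We work on the event of Lemma 2 for the two admissible functions $1-\tanh$ and $\operatorname{sech}^2$. Put

$$D_P=\max_i|h_i^P-X_i^P|,\qquad\varepsilon_P=\max\big(|p_P-\bar q_P|,\,|q_P-\bar q_P|\big).$$

*One step.* Let $y$ be the bracket in Eq. (7). The field $h_i$ increases by

$$\frac12\ln\frac{1+y(1-m_i)}{1-y(1+m_i)}=y+m_iy^2+O(|y|^3)=R\eta_i+R^2\hat c\,m_i+O(R^3).$$

Let $\kappa=[(\hat U+\tau^2)/(U+\tau^2)]^{1/2}$, which is $\tilde O(1)$ by Eq. (9). By Lemma 1, the difference $h_i-X_i$ increases by

$$R^2\big[(\kappa-1)(1-\hat cm_i)-\kappa(c-\hat c)m_i+\tilde O(N^{-1/2})\big].$$

For both students, $|p-\hat q|\le2\varepsilon$, $|q-\hat q|\le\varepsilon$ and $|\hat q-\bar q|\le\varepsilon$. Direct calculation gives

$$c-\hat c=\frac{(p-\hat q)-\hat c(q-\hat q)}{q+b^2},$$

$$U-\hat U=-2\hat c(p-\hat q)+\hat c^2(q-\hat q)-(c-\hat c)^2(q+b^2).$$

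Suppose that $\varepsilon\le N/L^3$. Then $\varepsilon$ is small compared with both $b^2$ and $\hat U$. It follows that $|U-\hat U|\le6\varepsilon$ and $|\kappa-1|\le C\varepsilon/\hat U$, and so

$$D_{P+1}\le D_P+R_P^2\Big[\frac{C\varepsilon_P}{\hat U_P}+\frac{C\varepsilon_P}{\bar q_P+b^2}+\tilde O(N^{-1/2})\Big].\tag{C1}$$

Both denominators are at least $N/(2L^2)$. In addition, $\hat U\ge N-\hat q\ge Nv-\varepsilon$ and $\hat U\ge\varepsilon$, so $\hat U\ge Nv/2$. Equation (3) gives $\bar q\ge N\min(\gamma,1)/3$.

*Early stage.* Let $\gamma_P\le\Gamma_0\equiv15\ln L$, and assume inductively that $D\le N^{-1/4}$ so far. The logarithmic derivatives of $1-\tanh$ and $\operatorname{sech}^2$ are at most 2 in absolute value. Since

$$N-p=\sum_i(1-\tanh h_i),\qquad N-q=\sum_i\operatorname{sech}^2h_i,$$

Eqs. (3) and (14) give

$$\varepsilon_P\le CNv(\gamma_P)D_P+\tilde O(\sqrt N)\le N/L^3.$$

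Equation (C1) becomes

$$D_{P+1}\le\Big[1+CR_P^2\Big(1+\frac1{\gamma_P+L^{-2}}\Big)\Big]D_P+R_P^2\,\tilde O(N^{-1/2}).$$

Because $R^2\ll L^{-2}$, the sum of $R_P^2[1+1/(\gamma_P+L^{-2})]$ over this stage is $O(\ln L)$. The product of the square brackets is therefore at most $L^C$. We conclude that $D_P=\tilde O(N^{-1/2})$ up to and including the first step with $\gamma_P>\Gamma_0$. This closes the induction, and it gives $\varepsilon_P=\tilde O(\sqrt N)$ for $\gamma_P\le\Gamma_0$.

*Late stage.* Let $\gamma_P>\Gamma_0$, and assume inductively that Eq. (15) holds so far. Both $1-\tanh x$ and $\operatorname{sech}^2x$ lie in $[0,2e^{-x}]$. Equations (3) and (13) then give

$$\varepsilon_P\le2e^{D_P}LNe^{-\gamma_P/2}\le3LNe^{-2\gamma_P/5}\le3N/L^5.$$

So Eq. (C1) applies, and

$$D_{P+1}\le D_P+R_P^2\big[CL^3e^{-2\gamma_P/5}+\tilde O(N^{-1/2})\big].$$

Summing over this stage gives $D_{P+1}\le CL^{-3}+\tilde O(N^{-1/2})\gamma_{P+1}$. This closes the induction and proves Eq. (15).

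The bounds on $\varepsilon_P$ in the two stages also give

$$\sum_PR_P^2\varepsilon_P=\tilde O(\sqrt N)+O(N/L^5)=o(N),$$

which is the remaining assertion of Lemma 3. ∎

## References

[1] M. Golea and M. Marchand, On learning perceptrons with binary weights, Neural Comput. **5**, 767 (1993).

[2] S. C. Fang and S. S. Venkatesh, Learning binary perceptrons perfectly efficiently, J. Comput. Syst. Sci. **52**, 374 (1996).

[3] W. Kinzel and P. Ruján, Improving a network generalization ability by selecting examples, Europhys. Lett. **13**, 473 (1990).

[4] O. Kinouchi and N. Caticha, Optimal generalization in perceptrons, J. Phys. A **25**, 6243 (1992).

[5] J. Inoue, H. Nishimori and Y. Kabashima, On-line learning of non-monotonic rules by simple perceptron, arXiv:cond-mat/9703020.

[6] S. Dasgupta, A. T. Kalai and C. Monteleoni, Analysis of perceptron-based active learning, J. Mach. Learn. Res. **10**, 281 (2009).

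[7] H. Cui, L. Saglietti and L. Zdeborová, Large deviations for the perceptron model and consequences for active learning, arXiv:1912.03927.

[8] H. Cui, F. Mignacco and F. Mori, Towards optimal selection schedules for online active learning, arXiv:2610.23477.

[9] H.-J. Zhou, Active online learning in the binary perceptron problem, arXiv:1902.08043.

[10] S. A. Solla and O. Winther, Optimal perceptron learning: an on-line Bayesian approach, in *On-Line Learning in Neural Networks*, edited by D. Saad (Cambridge University Press, 1998).

[11] P. V. Rossi, Y. Kabashima and J. Inoue, Online compressed sensing, arXiv:1509.05108.

[12] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. **23**, 532 (2013).

[13] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory **51**, 1261 (2005).

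[14] D. E. Knuth, Efficient balanced codes, IEEE Trans. Inf. Theory **32**, 51 (1986).

[15] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. **37**, 319 (2007).

[16] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
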